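# HOW MANY WAYS CAN A POPULATION ADAPT: THE EXACT RATE FOR CERTIFYING STRATEGIC DECISIONS UNDER BOUNDED ELASTICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rule that allocates scarce approvals makes its applicants compete, and the competition can have many equilibria. A recent certificate for strategic decision-focused learning handles this with a simulator library assumed to contain the truth. We determine the cost of replacing the library by an experiment. Fix a predictor with finitely many outputs and any anonymous approval optimizer. Applicants are drawn independently and know the population but not their rivals. Their response is unknown, except that its elasticity is at most $\lambda$ and the decision cost is Lipschitz in the approval odds. For all $\lambda$ outside a discrete set, certifying the cost of every equilibrium to tolerance $\varepsilon$ with confidence $1-\alpha$ takes $\Theta(\varepsilon^{-(d+2)}\log(1/\alpha))$ pilot applicants. The integer $d$ depends only on the decision rule and $\lambda$. For rank-based rules, in the worst case over the number of score levels, $d$ counts the zeros of the solution of an explicit differential equation. The possible equilibrium sets of such a rule are, up to homeomorphism, exactly the nonempty compact subsets of $\mathbb R^d$. One approval per cohort gives $d=0$ at every elasticity. Two approvals among three applicants give $d=\lfloor\sqrt\lambda/\pi\rfloor$.

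## 1 INTRODUCTION

Decision-focused learning judges a predictor by the decisions that an optimizer makes from it (Donti et al., 2017; Elmachtoub & Grigas, 2022). When those decisions concern people, the people respond. Anonymous (2027) shows that historical data then cannot determine the deployment loss, and proposes a test that either authorizes deployment or abstains. The test needs a declared library that contains the true causal and behavioral model. The accompanying equilibrium analysis needs either a strongly monotone game or a declared list of equilibria.

A lender rarely has such a library, but it can run a pilot. It tells an applicant the approval odds attached to each score, observes the score that the applicant attains, and observes repayment if the loan is made. The difficulty is that deployed odds are set by competition. Many different beliefs about the competition may be self-fulfilling, and a safe certificate must cover all of them.

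We show that a single integer measures this difficulty. Suppose a rank-based rule approves an applicant at population quantile $u$ with probability $\varphi(u)$, and the response has elasticity at most $\lambda$. Solve

$$y''=\tfrac{\lambda}{2}\,\varphi''\,y,\qquad y(0)=0,\quad y'(0)=1,\tag{1}$$

and let $d$ be the number of zeros of $y$ in $(0,1)$. If $y(1)\ne0$, then $d$ is the largest possible dimension of the equilibrium set, and $d+2$ is the minimax exponent of certification. Neither number involves the action dimension or the causal graph.

**Contributions.** There are three main results. Each concerns a fixed predictor, the model of Section 3, and $\lambda$ outside a discrete critical set.

- **The exact rate for every approval optimizer.** Certification needs $\Theta(\varepsilon^{-(d+2)}\log(1/\alpha))$ applicants, where $d$ is an index of the decision rule. Hard decisions and multiple equilibria are allowed, and the bounds match up to constants.
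- **A formula for rank-based rules.** Equation (1) gives the worst-case index. The upper bound is uniform in the number of score levels, and utility maximizers with separable convex effort costs attain the lower bound.
- **A complete description of their equilibrium sets.** Under a rank-based rule, $d$ score quantiles determine an equilibrium. Conversely, every nonempty compact subset of $\mathbb R^d$ occurs as an equilibrium set, up to homeomorphism.

Section 2 reviews earlier work. Sections 3–5 give the model, theorems and procedure. Section 6 evaluates quota rules, and Section 7 discusses limitations. The appendix contains the proofs.

## 2 Related Work

**Decision-aware learning with competing agents.** The starting point is Anonymous (2027). Its sample bounds assume that each test unit reveals the gain under every declared environment. Here an applicant reveals one response to one rule. Perdomo et al. (2020) obtain a unique stable point when the population's sensitivity is small. Liu et al. (2022) study strategic ranking under a capacity constraint. Sahoo & Wager (2022) estimate policy gradients in a large market, where sufficient noise makes the equilibrium cutoff unique. We allow arbitrarily large elasticity and finite cohorts, and we bound the cost of all equilibria.

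**Equilibria of rank-based games.** Bayraktar & Zhang (2016, Remark 3.4) show by integration by parts that convex rank rewards satisfy the uniqueness condition of Lasry & Lions (2007). That idea underlies our identity (6) and the uniqueness claim for convex $\varphi$. Whitmeyer (2026) studies contests with convex costs over output distributions and proves uniqueness for single-index costs. Our description of equilibrium sets is in the spirit of Mas-Colell (1977), with a sharp dimension. Determination by finitely many quantiles is analogous to the determining nodes of Foias & Temam (1984).

**Adaptive experiments.** The procedure combines zooming (Kleinberg et al., 2008) with median elimination (Even-Dar et al., 2006). The lower bound uses the hidden-bump argument from Lipschitz bandits. Jagadeesan et al. (2022) bound performative regret through a zooming dimension of the unknown problem. The new step here is to derive the dimension from the optimizer alone and to prove that it is attained.

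## 3 Problem Setup: Certification from Pilots

**Running example: three borrowers, two loans.** Suppose there are two grades and a fraction $p$ of the population attains the higher one. With one loan for three borrowers, the higher grade raises the approval odds by $(2-p)/3$. With two loans, it raises them by $(1+p)/3$. In the second case, effort by others makes effort more attractive. With many grades, this feedback can operate separately in different parts of the score distribution. The index counts how many parts can sustain it at once.

**Decision layer.** The predictor gives each applicant a label $S\in[L]=\{1,\dots,L\}$. A label may include anything the optimizer uses, such as predicted cost, loan size or group. Let $\Delta$ be the simplex of label distributions and $\Delta^\circ$ its relative interior. For $v\in\mathbb R^L$, let $F_v$ be the piecewise linear function on $[0,L]$ with $F_v(l)=\sum_{i\le l}v_i$. Write $\|v\|=\max|F_v|\le\|v\|_1$.

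An anonymous optimizer approves a subset of a cohort of $N$ independent applicants. Let $(\Lambda\mu)_l$ be the approval probability of label $l$ when the rivals' labels have law $\mu$. This is a polynomial in $\mu$, even for a hard combinatorial rule. More generally, a *layer* is any smooth map $\Lambda:\Delta\to[0,1]^L$ with $\langle\Lambda\mu,\mu\rangle>0$ on $\Delta^\circ$. Fix $B\ge1$ such that $\|\Lambda\mu-\Lambda\nu\|_\infty\le B\|\mu-\nu\|$.

**Environment.** An applicant who faces odds $x\in[0,1]^L$ takes an action, which affects both the label $S$ and the true cost $C\in[0,1]$ of approval. An *environment* specifies the law of $(S,C)$ for every $x$. Let $m(x)$ be the law of $S$, and let $V(x)=\mathbb E[x_SC]$ be the decision cost per applicant. The environment is *maximizing* if each applicant maximizes $\mathbb E x_S$ minus a private effort cost.

Let $J(\mu,\nu)=\sum_l(\mu_l-\nu_l)\log(\mu_l/\nu_l)$ be the symmetrized relative entropy.

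**Definition 3.1 (Bounded elasticity).** For $\lambda>0$, an environment is *$\lambda$-elastic* if $m$ takes values in $\Delta^\circ$ and, for all $x,x'$,

$$J(m(x),m(x'))\le\lambda\langle x-x',\,m(x)-m(x')\rangle,\tag{2}$$

$$|V(x)-V(x')|\le(1+\lambda)\|x-x'\|_\infty.\tag{3}$$

The next proposition explains the name. Neither part restricts the action space or the heterogeneity of applicants.

**Proposition 3.2 (Sufficient conditions).**

*(a) Suppose applicants make logit choices with inverse temperature $\lambda$ and every label can occur. Then (2) and (3) hold, whatever the effort costs and causal effects.*

*(b) Suppose applicants maximize for every reward vector $x\in\mathbb R^L$, and $m:\mathbb R^L\to\Delta^\circ$ is $C^1$. If $\sum_lm_l(\partial_v\log m_l)^2\le\lambda^2\sum_lm_lv_l^2$ for all $x,v$, then (2) holds.*

In (b), moving the odds by one percentage point changes label frequencies by at most $\lambda$ percent, to first order and in root mean square.

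**Equilibria.** Applicants who believe that labels have law $\mu$ produce the law $T\mu=m(\Lambda\mu)$. Define

$$\mathcal E_\varepsilon=\{\mu\in\Delta:\|T\mu-\mu\|\le\varepsilon\},\qquad V_\varepsilon=\max_{\mu\in\mathcal E_\varepsilon}V(\Lambda\mu).$$

The equilibrium set $\mathcal E_0$ is compact, and it is nonempty by Brouwer's theorem. The worst equilibrium cost is $V_0$.

**Pilots.** The principal adaptively announces odds $x$ to fresh applicants from the deployment population. It observes $S$, approves with probability $x_S$, and observes $C$ upon approval.

**Definition 3.3 (Certificate).** An *$(\varepsilon,\alpha)$-certificate* is a pilot with an output $\widehat U$ such that, in every $\lambda$-elastic environment,

$$\Pr\{V_0\le\widehat U\le V_\varepsilon+\varepsilon\}\ge1-\alpha.$$

Let $n_\star(\Lambda,\lambda,\varepsilon,\alpha)$ be the smallest deterministic budget of applicants that admits one.

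Given the status-quo cost $V_{\rm sq}$, the principal deploys when $\widehat U<V_{\rm sq}$. With probability at least $1-\alpha$, this deploys only if every equilibrium improves on the status quo. On the same event, it does deploy if every $\varepsilon$-equilibrium improves by more than $\varepsilon$.

## 4 The Adaptation Index

### 4.1 The exact rate for every layer

The *adaptation index* $d_\Lambda(\lambda)$ is the largest dimension of a subspace of $\mathbf 1^\perp$ on which, for some fixed $\mu\in\Delta^\circ$,

$$\lambda\langle v,D\Lambda(\mu)v\rangle>\sum_lv_l^2/\mu_l\qquad\text{for all }v\ne0.\tag{4}$$

These are directions in which a population shift changes the odds enough to sustain itself. Call $\lambda$ *regular* if $d_\Lambda(\lambda')=d_\Lambda(\lambda)$ for some $\lambda'>\lambda$. The index is nondecreasing in $\lambda$, so at most $L-1$ values are irregular.

**Theorem 4.1 (Minimax cost of certification).** *Let $\Lambda$ be a layer, let $\lambda$ be regular, and put $d=d_\Lambda(\lambda)$. There are $c,K,\varepsilon_0>0$, depending only on $\Lambda$ and $\lambda$, such that for $\varepsilon\le\varepsilon_0$ and $\alpha\le1/8$,*

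$$c\,\varepsilon^{-(d+2)}\log\frac1\alpha\ \le\ n_\star(\Lambda,\lambda,\varepsilon,\alpha)\ \le\ K\,\varepsilon^{-(d+2)}\log\frac1\alpha.$$

*The lower bound holds even if the principal knows $m$ and observes every applicant's action and true cost.*

The environments in the lower bound differ in their worst *exact* equilibrium cost. The rate therefore does not come from the appearance of approximate equilibria in Definition 3.3.

### 4.2 Rank-based rules

Let $\varphi:[0,1]\to[0,1]$ be smooth with $\varphi'>0$ on $(0,1)$. Its *rank layer* on $L$ ordered scores is

$$(\Lambda^{\varphi,L}\mu)_l=\int_{l-1}^l\varphi(F_\mu(s))\,ds.$$

Suppose a rule approves rank $r$ with probability $p_r$, where $p_1\ge\dots\ge p_N$ and $p_1>p_N$, and breaks ties uniformly. It has this form with

$$\varphi(u)=\sum_{r=1}^Np_r\binom{N-1}{r-1}u^{N-r}(1-u)^{r-1}.$$

For hard top-$k$, $\varphi'$ is the $\mathrm{Beta}(N-k,k)$ density. For every $L$ we may take $B=\max(1,\max\varphi')$.

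**Theorem 4.2 (The index counts zeros).** *Suppose the solution of (1) has $d$ zeros in $(0,1)$ and $y(1)\ne0$. Then $\max_Ld_{\Lambda^{\varphi,L}}(\lambda)=d$. For small $\varepsilon$ and $\alpha\le1/8$,*

$$\sup_Ln_\star(\Lambda^{\varphi,L},\lambda,\varepsilon,\alpha)=\Theta\big(\varepsilon^{-(d+2)}\log(1/\alpha)\big),$$

*with constants depending only on $\varphi$ and $\lambda$. The lower bound holds for identical maximizing applicants with a known, separable, strongly convex effort cost.*

Thus the sample size stays bounded as the predictor's scores become finer.

### 4.3 Which equilibrium sets occur

**Theorem 4.3 (Sharp universality).** *Assume the hypotheses of Theorem 4.2.*

*(a) There are levels $q_1<\dots<q_d$ in $(0,1)$, depending only on $\varphi$ and $\lambda$, with the following property. For every $L$ and every $\lambda$-elastic environment, the map $\mu\mapsto(F_\mu^{-1}(q_j))_{j\le d}$ embeds $\mathcal E_0$ homeomorphically in $\mathbb R^d$.*

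*(b) For some $L$, every nonempty compact subset of $\mathbb R^d$ is homeomorphic to the equilibrium set of a $\lambda$-elastic maximizing environment. Its applicants are identical and have smooth, strongly concave objectives.*

In particular, the equilibrium is unique in all these environments if and only if $d=0$. When $d\ge1$, the equilibria can form a Cantor set or a cube, and no finite library lists them.

## 5 Certified Deployment from Pilots

The procedure maintains a list of beliefs about the competition. It tests a belief $\mu$ by announcing $\Lambda\mu$, which amounts to letting a real applicant face simulated rivals drawn from $\mu$.

**Algorithm 1: Certification by belief refinement** (parameters in Appendix C.2)

1. Start with any one belief and resolution $r=1$.
2. Until $r$ is a small multiple of $\varepsilon$:
   - Pilot each belief and estimate the label distribution it induces.
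   - Discard beliefs that are far from their estimates, and merge nearby estimates.
   - Replace each remaining estimate by a bounded number of finer beliefs, and halve $r$.
3. Estimate the largest cost among the nearly self-fulfilling beliefs by repeatedly halving the list.
4. Let $\widehat U$ be the median of $O(\log(1/\alpha))$ independent runs. Deploy if $\widehat U<V_{\rm sq}$, and otherwise abstain.

The proof shows that the expected list size at resolution $r$ is $O(r^{-d})$. For convex $\varphi$, a simpler procedure has explicit constants.

**Proposition 5.1 (Convex rules).** *Consider a rank-based rule for cohorts of size $N$ with convex $\varphi$. For every $n$, there is a pilot with $(N+1)n$ applicants whose output satisfies*

$$\mathbb E|\widehat V-V_0|\le5B(1+\lambda)^2/\sqrt n$$

*in every $\lambda$-elastic maximizing environment.*

## 6 The Index of Quota Rules

**Corollary 6.1.** *Let $d$ be the number of zeros in $(0,1)$ of the solution of (1), and let $1\le k<N$.*

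*(a) If $\varphi$ is convex, then $d=0$ and $y(1)>0$ for every $\lambda$. Otherwise $d=\Theta(\sqrt\lambda)$ as $\lambda\to\infty$. Top-$k$ has convex $\varphi$ if and only if $k=1$.*

*(b) For two loans among three borrowers, $d=\lfloor\sqrt\lambda/\pi\rfloor$ and $y(1)\ne0$ whenever $\sqrt\lambda/\pi$ is not an integer.*

*(c) Top-$k$ has $d\le1+\lambda/2$ for every $N$ and $k$.*

*(d) Suppose $N\ge2k-1$. The lottery $p_r=[2k-r]_+/(2k-1)$ can be run with exactly $k$ approvals and has $d=0$ for every $\lambda$. In expectation it gives more than three quarters of its approvals to the top $k$ applicants.*

For cohorts of three, at fixed confidence, the minimax pilot sizes have the following orders.

| Elasticity | One loan | Two loans | Equilibrium sets with two loans |
|---|---|---|---|
| $0<\lambda<\pi^2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | one point |
| $\pi^2<\lambda<4\pi^2$ | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | any nonempty compact subset of $\mathbb R$ |
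| $4\pi^2<\lambda<9\pi^2$ | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ | any nonempty compact subset of $\mathbb R^2$ |

## 7 Discussion

With pilots and an elasticity bound, improvement can be certified without a causal graph, a cost model or a unique equilibrium. The optimizer sets the price of doing so. Corollary 6.1(d) shows that changing the optimizer can restore the parametric rate.

The model has limits. The predictor is fixed, a valid bound $\lambda$ must be known, and pilot applicants must respond to odds as deployed applicants do. Applicants do not observe their realized rivals, unlike in the cohort game of Anonymous (2027). The target is raw decision cost, as in that paper's credit experiments, rather than oracle regret. The constants in Algorithm 1 are very large, so its role is to establish the rate.

Three questions remain open. We do not determine the rate at critical values of $\lambda$. Smaller response classes, such as logit, may admit faster rates. Finally, for general layers the lower-bound response solves a strongly monotone variational inequality, and we prove that maximizers attain the bound only for rank layers.

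## REFERENCES

Anonymous. When strategic adaptation improves decisions: Causal incentive certificates for decision-focused learning. Submission to ICLR, 2027.

E. Bayraktar and Y. Zhang. A rank-based mean field game in the strong formulation. *Electronic Communications in Probability*, 2016. arXiv:1603.06312.

P. Donti, B. Amos, and J. Z. Kolter. Task-based end-to-end model learning in stochastic optimization. *NeurIPS*, 2017.

A. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 2022.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

C. Foias and R. Temam. Determination of the solutions of the Navier–Stokes equations by a set of nodal values. *Mathematics of Computation*, 1984.

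B. Gao and L. Pavel. On the properties of the softmax function with application in game theory and reinforcement learning. arXiv:1704.00805, 2017.

M. Jagadeesan, T. Zrnic, and C. Mendler-Dünner. Regret minimization with performative feedback. *ICML*, 2022.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2007.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

L. T. Liu, N. Garg, and C. Borgs. Strategic ranking. *AISTATS*, 2022.

A. Mas-Colell. On the equilibrium price set of an exchange economy. *Journal of Mathematical Economics*, 1977.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

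R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

R. Sahoo and S. Wager. Policy learning with competing agents. arXiv:2204.01884, 2022.

G. Teschl. *Ordinary Differential Equations and Dynamical Systems*. AMS, 2012.

M. Whitmeyer. Distributional competition. arXiv:2601.22112, 2026.

## A Properties of Elastic Responses

Pinsker's inequality gives $\|\mu-\nu\|_1^2\le J(\mu,\nu)$. Together with (2), this yields

$$\|m(x)-m(x')\|_1^2\le J(m(x),m(x'))\le\lambda^2\|x-x'\|_\infty^2.\tag{5}$$

For $v=\mu-\nu$ and $\mu^t=\nu+tv$, we also have

$$J(\mu,\nu)=\int_0^1\sum_l\frac{v_l^2}{\mu^t_l}\,dt,\qquad\langle\Lambda\mu-\Lambda\nu,v\rangle=\int_0^1\langle v,D\Lambda(\mu^t)v\rangle\,dt.$$

We refer to the use of these formulas as *integrating along the segment*. Below, $K$ denotes a constant that may change from line to line and never depends on the environment or the accuracy.

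**Proof of Proposition 3.2.** (a) Let $P_x$ be the joint law of type $O$ and action $a$. Logit choice means that $\log(dP_x/dP_{x'})$ equals $\lambda\,\mathbb E[x_S-x'_S\mid O,a]$ plus a function of $O$. The two laws have the same $O$-marginal, so

$$J(P_x,P_{x'})=\lambda\langle x-x',m(x)-m(x')\rangle.$$

Data processing gives (2). The display and Pinsker's inequality give $\|P_x-P_{x'}\|_1\le\lambda\|x-x'\|_\infty$, which implies (3).

(b) The map $m$ is the gradient of the expected maximal payoff, which is convex. Hence $Dm$ is symmetric and positive semidefinite, with $Dm\,\mathbf 1=0$. The hypothesis is then equivalent to $Dm\preceq\lambda\operatorname{diag}(m)$.

Replace $m$ by $(1-\delta)m+\delta\operatorname{softmax}(\lambda x)$. This preserves these properties and makes $Dm$ positive definite on $\mathbf 1^\perp$. The gradient of a finite, differentiable, strictly convex function is a bijection onto an open convex set (Rockafellar, 1970, Theorem 26.5). Applying this on $\mathbf 1^\perp$, the segment $\mu^t$ from $m(x')$ to $m(x)$ lifts to a $C^1$ path $x^t$, with $v=Dm\,\dot x^t$. Then

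$$\sum_lv_l^2/\mu_l^t=\dot x^\top Dm\operatorname{diag}(m)^{-1}Dm\,\dot x\le\lambda\,\dot x^\top Dm\,\dot x=\lambda\langle\dot x,v\rangle.$$

Integrate over $t$ and let $\delta\to0$. ∎

The next lemma is the source of uniformity in $L$.

**Lemma A.1 (Bounded refinement).** *For every $R\ge1$ there are $c(R)\in(0,1]$ and $M(R)<\infty$, independent of $L$, with the following property. For all $\widehat\nu\in\Delta$ and $r\in(0,1]$, the set*

$$\mathcal N_R(\widehat\nu,r)=\{\mu\in\Delta^\circ:\ J(\mu,\nu)\le R^2r^2\text{ for some }\nu\in\Delta^\circ\text{ with }\|\nu-\widehat\nu\|\le c(R)r\}$$

*splits into at most $M(R)$ classes of $\|\cdot\|$-diameter at most $r/8$.*

*Proof.* Put $\theta=1/64$ and choose $\beta>0$ with $\theta\log(1+\theta/\beta)>R^2$. Let $p=\lceil2/\beta\rceil$ and $c(R)=\min(\beta/4,\theta)$. Choose $0=s_0<\dots<s_p=L$ with $F_{\widehat\nu}(s_i)=i/p$.

Take $\mu$ in the set, with witness $\nu$, and take $s\in(s_i,s_{i+1}]$. Let $a$ and $b$ be the increments of $F_\mu$ and $F_\nu$ over $[s_i,s]$. Then $b\le1/p+2c(R)r\le\beta$. If $|a-b|\ge\theta r$, the log-sum inequality and concavity give

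$$J(\mu,\nu)\ge(a-b)\log\frac ab\ge\theta r\log\Big(1+\frac{\theta r}\beta\Big)\ge\theta r^2\log\Big(1+\frac\theta\beta\Big)>R^2r^2,$$

a contradiction. Hence $|F_{\mu-\widehat\nu}(s)-F_{\mu-\widehat\nu}(s_i)|\le3\theta r$.

Also $\|\mu-\widehat\nu\|\le(R+1)r$. Classify $\mu$ by the integers $\lfloor F_{\mu-\widehat\nu}(s_i)/(\theta r)\rfloor$ for $0\le i<p$. The number of classes is bounded in terms of $R$, and each class has diameter at most $7\theta r<r/8$. ∎

## B Proofs of Structural Results

### B.1 Quantile coordinates

Let $\Lambda$ be a rank layer, $\mu\in\Delta^\circ$ and $v,w\in\mathbf 1^\perp$. Put $g=F_v\circ F_\mu^{-1}$ and $h=F_w\circ F_\mu^{-1}$. These are piecewise linear functions on $[0,1]$ that vanish at both ends. Since $(D\Lambda(\mu)v)_l=\int_{l-1}^l\varphi'(F_\mu)F_v\,ds$, the substitution $u=F_\mu(s)$ gives

$$\langle w,D\Lambda(\mu)v\rangle=\int_0^1\varphi'gh',\qquad\sum_l\frac{v_l^2}{\mu_l}=\int_0^1g'^2.\tag{6}$$

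For $g\in H_0^1(0,1)$, define

$$P(g)=\int\varphi'gg'=-\frac12\int\varphi''g^2,\qquad\mathcal H(g)=\int g'^2-\lambda P(g).$$

Condition (4) reads $\mathcal H(g)<0$. The form $\mathcal H$ depends on neither $\mu$ nor $L$.

It is the quadratic form of the operator $-\partial^2+\frac\lambda2\varphi''$ with Dirichlet boundary conditions. We use the classical oscillation theorem (Teschl, 2012, Section 5.5):

- The eigenvalues $e_1<e_2<\cdots$ are simple.
- The $j$th eigenfunction has exactly $j-1$ interior zeros.
- The number of negative eigenvalues equals the number of interior zeros of the solution of (1).

Under the hypotheses of Theorem 4.2, exactly $d$ eigenvalues are negative. Also $e_{d+1}>0$, because $y(1)\ne0$.

**Lemma B.1.** *Assume the hypotheses of Theorem 4.2.*

*(a) There are $q_1<\dots<q_d$ in $(0,1)$, constants $\gamma,\rho\in(0,1]$, and $M<\infty$ such that*

$$\lambda P(g)\le(1-\gamma)\int g'^2+M\sum_jg(u_j)^2$$

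*for all $g\in H_0^1$ and all $u_j\in[0,1]$ with $|u_j-q_j|\le\rho$.*

*(b) There are closed intervals $I_1,\dots,I_d$ with disjoint interiors, and piecewise linear $g_j,h_j\in H_0^1$ supported in $I_j$, such that $\mathcal H(g_j)<0$ and $\Omega_j:=\int\varphi'(h_jg_j'-g_jh_j')\ne0$.*

*Proof.* (a) Let the $q_j$ be the interior zeros of the $(d+1)$th eigenfunction. On each interval between consecutive zeros it has one sign, so it is the first Dirichlet eigenfunction there. Thus $\mathcal H(g)\ge e_{d+1}\int g^2$ whenever $g$ vanishes at every $q_j$. We also have $\mathcal H(g)\ge\int g'^2-K\int g^2$. A convex combination gives $\mathcal H(g)\ge3\gamma\int g'^2$ for such $g$, with some $\gamma\in(0,1/3]$.

For general $g$, write $g=g_0+\ell$, where $\ell$ interpolates $g$ linearly at $0,q_1,\dots,q_d,1$. Then $\int g'^2=\int g_0'^2+\int\ell'^2$ and $\int\ell'^2\le K\sum_jg(q_j)^2$. The form $\mathcal H$ is bounded on $H_0^1$, so Young's inequality gives, for some $M_0$,

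$$\mathcal H(g)\ge2\gamma\int g'^2-M_0\sum_jg(q_j)^2.$$

Finally, $g(q_j)^2\le2g(u_j)^2+2\rho\int g'^2$. Choose $\rho$ with $2dM_0\rho\le\gamma$.

(b) Let $I_1,\dots,I_d$ be the nodal intervals of the $d$th eigenfunction. Its restriction $g$ to $I_j$ has $\mathcal H(g)=e_d\int g^2<0$. Let $g_j$ be a sufficiently close piecewise linear approximation in $H_0^1(I_j)$.

For $h\in H_0^1(I_j)$, integration by parts gives

$$\int\varphi'(hg_j'-g_jh')=\int h\,(2\varphi'g_j'+\varphi''g_j).$$

If this vanished for every piecewise linear $h$, then $(\varphi'g_j^2)'=0$ almost everywhere. Since $g_j$ vanishes at the ends of $I_j$ and $\varphi'>0$ inside, this would force $g_j=0$. So a suitable $h_j$ exists. ∎

Part (a) has the following consequence. Suppose $\mu,\nu\in\Delta^\circ$, and suppose $F_\mu(t_j)$ and $F_\nu(t_j)$ are within $\rho$ of $q_j$ for every $j$. The same then holds on the segment between them. Apply (6) and part (a) with $u_j=F_{\mu^t}(t_j)$, and integrate along the segment:

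$$\lambda\langle\Lambda\mu-\Lambda\nu,\mu-\nu\rangle\le(1-\gamma)J(\mu,\nu)+M\sum_jF_{\mu-\nu}(t_j)^2.\tag{7}$$

**The block construction.** Choose a grid $0=\xi_0<\dots<\xi_L=1$ that contains all endpoints and breakpoints from part (b). Let $\mu^0$, $v^j$ and $w^j$ be the vectors of increments of the identity, $g_j$ and $h_j$ over this grid. For small $a,b\in\mathbb R^d$, put

$$\mu(a,b)=\mu^0+\sum_j(a_jv^j+b_jw^j).$$

On the levels belonging to $I_j$, the function $F_{\mu(a,b)}$ depends only on $(a_j,b_j)$. We may therefore write

$$\langle\Lambda\mu(a,b),v^j\rangle=G_j(a_j,b_j),\qquad\langle\Lambda\mu(a,b),w^j\rangle=H_j(a_j,b_j).$$

By (6), at the origin we have $\partial_1G_j=P(g_j)$ and $\partial_2G_j-\partial_1H_j=\Omega_j$.

### B.2 Proof of Theorem 4.3

(a) Suppose two equilibria $\mu,\nu$ have the same quantiles $t_j=F_\mu^{-1}(q_j)=F_\nu^{-1}(q_j)$. By (2) and (7),

$$J(\mu,\nu)\le\lambda\langle\Lambda\mu-\Lambda\nu,\mu-\nu\rangle\le(1-\gamma)J(\mu,\nu).$$

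Hence $\mu=\nu$. The quantile map is continuous on the compact set $\mathcal E_0\subset\Delta^\circ$, so it is an embedding.

(b) For $d=0$, take a constant response. For $d\ge1$, we realize a small multiple of any smooth vector field as the applicants' marginal payoff under correct beliefs.

*Step 1: the construction.* In the block construction, define

$$\Psi_j(s,t)=\int_0^tH_j(s,t')\,dt',\qquad Y_j(s,t)=G_j(s,t)-G_j(s,0)-\partial_s\Psi_j(s,t).$$

As an identity of one-forms,

$$G_j\,ds+H_j\,dt=d\Psi_j+G_j(s,0)\,ds+Y_j\,ds.\tag{8}$$

We have $Y_j(s,0)=0$ and $\partial_tY_j(0,0)=\Omega_j\ne0$. The implicit function theorem gives a smooth function $\tau_j(s,z)$ near the origin with $Y_j(s,\tau_j(s,z))=z$ and $\tau_j(s,0)=0$.

Let $Q$ be a small closed cube centered at $0\in\mathbb R^d$, and let $X$ be a smooth vector field on $Q$. For small $\delta>0$, put $b_j(a)=\tau_j(a_j,\delta X_j(a))$. An action $a\in Q$ produces the label law $\pi(a)=\mu(a,b(a))$ at effort cost

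$$\chi(a)=\sum_j\Big[\Psi_j(a_j,b_j(a))+\int_0^{a_j}G_j(s,0)\,ds\Big].$$

Pulling (8) back along $a\mapsto(a_j,b_j(a))$ and summing over $j$ gives

$$D\pi(a)^\top\Lambda\pi(a)-\nabla\chi(a)=\delta X(a).\tag{9}$$

*Step 2: elasticity.* Let $\mathsf D=\operatorname{diag}(P(g_j))$. At $\delta=0$, the map $\pi$ is affine and $\nabla^2\chi(0)=\mathsf D$. Its Fisher matrix at $0$ is $\operatorname{diag}(\int g_j'^2)$. Since $\mathcal H(g_j)<0$, this matrix is strictly below $\zeta\lambda\mathsf D$ for some $\zeta\in(0,1)$.

As $\delta\to0$, we have $b\to0$ in $C^2(Q)$. First choose $Q$ small, independently of $X$, and then choose $\delta$ small. By continuity, $\pi$ is injective, and for all $x\in[0,1]^L$ and $a,a'\in Q$,

$$\nabla_a^2\{\chi(a)-\langle x,\pi(a)\rangle\}\succeq\zeta\mathsf D,\qquad J(\pi(a),\pi(a'))\le\zeta\lambda\,(a-a')^\top\mathsf D(a-a').$$

The second bound uses the segment formula for $J$. Indeed, $\pi(a)-\pi(a')$ is an average of $D\pi$ applied to $a-a'$, and $D\pi$ is uniformly close to $(v^1,\dots,v^d)$.

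Let $a,a'$ be the unique best responses to $x,x'$. Adding the two strong-concavity inequalities gives

$$\langle x-x',\pi(a)-\pi(a')\rangle\ge\zeta(a-a')^\top\mathsf D(a-a').$$

This proves (2). Taking $C\equiv0$ gives (3).

*Step 3: equilibria.* By concavity and (9), the equilibria are exactly the laws $\pi(a)$ for which $\langle X(a),a'-a\rangle\le0$ for all $a'\in Q$.

Scale the given compact set $E$ into $Q$, and choose $a^\circ\in E$. There is a smooth $f\ge0$ with zero set $E$: take a rapidly convergent sum of bump functions whose positivity sets exhaust the complement. Put $X(a)=f(a)(a^\circ-a)$. Every point of $E$ satisfies the equilibrium condition. Testing with $a'=a^\circ$ shows that no other point does. Thus $\mathcal E_0=\pi(E)$. ∎

### B.3 Finitely many charts

**Lemma B.2.** *Under the hypotheses of Theorem 4.1 or Theorem 4.2, there are $\gamma>0$ and $M<\infty$ with the following property. Every set $\mathcal S\subset\Delta^\circ$ on which $J\le\lambda^2$ splits into at most $M$ pieces. Each piece has vectors $f_1,\dots,f_d\in[-1,1]^L$ such that, for $\mu,\nu$ in the piece,*

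$$\lambda\langle\Lambda\mu-\Lambda\nu,\mu-\nu\rangle\le(1-\gamma)J(\mu,\nu)+M\sum_j\langle f_j,\mu-\nu\rangle^2.\tag{10}$$

*In the case of Theorem 4.2, the constants do not depend on $L$.*

*Proof for rank layers.* For any $\nu\in\mathcal S$, we have $\mathcal S\subset\mathcal N_R(\nu,\rho)$ with $R=\max(1,\lambda/\rho)$. Lemma A.1 splits $\mathcal S$ into boundedly many pieces of diameter at most $\rho$. In each piece, let $t_j$ be the $q_j$-quantile of one member. Then (7) gives (10), since $F_v(t_j)=\langle f_j,v\rangle$ for some $f_j\in[0,1]^L$.

*Proof for general layers.* Choose $\lambda'>\lambda$ with the same index. For $\mu\in\Delta$, let $\Gamma(\mu)=\operatorname{diag}(\sqrt\mu)-\mu\sqrt\mu^{\,\top}$. Let $\Theta(\mu)$ be the symmetric part of $\Gamma^\top D\Lambda(\mu)\Gamma$. It is continuous on $\Delta$ and annihilates $\sqrt\mu$.

For $\mu\in\Delta^\circ$, the coordinatewise map $v\mapsto z=v/\sqrt\mu$ takes $\mathbf 1^\perp$ onto $\sqrt\mu^{\,\perp}$, with

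$$z^\top\Theta(\mu)z=\langle v,D\Lambda(\mu)v\rangle,\qquad|z|^2=\sum_lv_l^2/\mu_l.$$

So $\Theta(\mu)$ has at most $d$ eigenvalues above $1/\lambda'$. By continuity, this also holds on the boundary of $\Delta$.

Fix $\bar\mu\in\Delta$. Its unit eigenvectors with eigenvalues above $1/\lambda'$ lie in the range of $\Gamma(\bar\mu)^\top$. They are therefore coordinatewise products $\sqrt{\bar\mu}f_j$ for some vectors $f_j$. As $\mu\to\bar\mu$ in $\Delta^\circ$, uniformly in $v$,

$$z^\top\Theta(\mu)z\le\Big(\frac1{\lambda'}+o(1)\Big)|z|^2+K\sum_j\langle\sqrt{\bar\mu}f_j,z\rangle^2,\qquad\langle\sqrt{\bar\mu}f_j,z\rangle=\langle f_j,v\rangle+o(1)|z|.$$

Integrating along segments gives (10) on the intersection of $\Delta^\circ$ with a ball around $\bar\mu$, with $\gamma=(1-\lambda/\lambda')/2$. Rescale the $f_j$ and pad with zero vectors. Finitely many such balls cover $\Delta$. ∎

## C Proofs of Statistical Certificates

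This appendix proves Theorems 4.1 and 4.2 together. For rank layers, (6) shows that $d_{\Lambda^{\varphi,L}}(\lambda)$ is at most the number of negative eigenvalues, which is $d$. The span of $v^1,\dots,v^d$ at $\mu^0$ attains this value. It remains to prove the sample bounds.

The constants in C.1 and C.2 depend only on $\lambda$, $B$, $d$ and the constants of Lemma B.2. For rank layers they are therefore independent of $L$.

### C.1 Few responses are nearly self-fulfilling

**Lemma C.1 (Packing).** *Fix $A_0\ge1$ and $c_0\in(0,1]$. For every $r\in(0,1]$, a subset of $T(\mathcal E_{A_0r})$ with pairwise distances at least $c_0r$ has at most $Kr^{-d}$ points.*

*Proof.* By (5), Lemma B.2 applies to $T(\Delta)$. Subdivide each piece by rounding every $\langle f_j,\cdot\rangle$ down to a multiple of $r$. This gives at most $Kr^{-d}$ groups.

Take $\mu,\nu\in\mathcal E_{A_0r}$ whose images $\mu'=T\mu$ and $\nu'=T\nu$ lie in one group. Write $J=J(\mu',\nu')$. By (2), Pinsker's inequality and (10),

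$$\begin{aligned}J&\le\lambda\langle\Lambda\mu-\Lambda\nu,\mu'-\nu'\rangle\\&\le\lambda\langle\Lambda\mu'-\Lambda\nu',\mu'-\nu'\rangle+2\lambda BA_0r\sqrt J\\&\le(1-\gamma)J+Mdr^2+2\lambda BA_0r\sqrt J.\end{aligned}$$

Hence $J\le R^2(c_0r)^2$ for a constant $R\ge1$. The points of $T(\mathcal E_{A_0r})$ in this group thus lie in $\mathcal N_R(\nu',c_0r)$. By Lemma A.1, at most $M(R)$ of them can be $c_0r$-separated. ∎

### C.2 Upper bound

Put $A=\max(1,\lambda B)$, $c_0=c(A)/4$ and $\delta=\min\{1/32,\,1/(2M(A))\}$. Let $r_j=2^{-j}$, and let $j_*$ be the first index with

$$r_{j_*}\max\{A+1,(1+\lambda)B\}\le\varepsilon/4.$$

Fix an equilibrium $\mu^*$ with cost $V_0$. We use the Dvoretzky–Kiefer–Wolfowitz inequality: the empirical law $\widehat\nu$ of $n$ independent draws from $\nu$ satisfies $\Pr\{\|\widehat\nu-\nu\|>t\}\le2e^{-2nt^2}$ (Massart, 1990).

**Refinement.** Let $\mathcal L_0$ contain any one distribution. For $j=0,\dots,j_*-1$:

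1. For each $\mu\in\mathcal L_j$, announce $\Lambda\mu$ to $O(r_j^{-2}(j_*-j+1))$ applicants. Call their empirical label law $\widehat\nu_\mu$ *accurate* if $\|\widehat\nu_\mu-T\mu\|\le c_0r_j$. Choose the sample size so that accuracy fails with probability at most $\delta2^{j-j_*}$.
2. Discard $\mu$ if $\|\widehat\nu_\mu-\mu\|>(A+2)r_j$. Among the remaining estimates, keep a maximal subset with pairwise distances above $3c_0r_j$.
3. Form $\mathcal L_{j+1}$ by taking one point from each nonempty class of $\mathcal N_A(\widehat\nu,r_j)$, for every kept estimate $\widehat\nu$.

*The list tracks $\mu^*$.* Suppose some $\mu\in\mathcal L_j$ is within $r_j$ of $\mu^*$, as holds for $j=0$. By (5), $J(\mu^*,T\mu)\le A^2r_j^2$, and hence $\|T\mu-\mu\|\le(A+1)r_j$. If its estimate is accurate, then $\mu$ is not discarded, and some kept estimate $\widehat\nu$ is within $4c_0r_j=c(A)r_j$ of $T\mu$. Thus $\mu^*\in\mathcal N_A(\widehat\nu,r_j)$, and $\mathcal L_{j+1}$ has a point within $r_j/8$ of $\mu^*$.

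This argument needs only one accurate estimate per stage. So with probability at least $1-\delta$, the final list contains a point $\mu^\dagger$ within $r_{j_*}$ of $\mu^*$.

*The list is short.* Kept accurate estimates come from beliefs in $\mathcal E_{(A+3)r_j}$ whose images under $T$ are $c_0r_j$-separated. Lemma C.1 gives

$$\mathbb E|\mathcal L_{j+1}|\le M(A)\big(Kr_j^{-d}+\delta\,\mathbb E|\mathcal L_j|\big)\le Kr_j^{-d}+\tfrac12\mathbb E|\mathcal L_j|.$$

Hence $\mathbb E|\mathcal L_j|\le Kr_j^{-d}$. The expected number of applicants is at most

$$K\sum_{j<j_*}r_j^{-(d+2)}(j_*-j+1)=O(\varepsilon^{-(d+2)}).$$

**Halving.** Start from $\mathcal L_{j_*}$. In round $i=1,2,\dots$, pilot each remaining belief $\mu$ on $O(i\varepsilon^{-2})$ applicants. Let $\widehat\nu_\mu$ be their empirical label law. Let $\widehat V_\mu$ be their average realized cost, counting zero for rejected applicants. By the inequality above and Hoeffding's inequality, we can ensure that

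$$\|\widehat\nu_\mu-T\mu\|\le\varepsilon/4\quad\text{and}\quad|\widehat V_\mu-V(\Lambda\mu)|\le\varepsilon/4$$

with probability at least $1-\delta2^{-i}$. Call this event accuracy.

Set $Z_\mu=\widehat V_\mu$ if $\|\widehat\nu_\mu-\mu\|\le\varepsilon/2$, and $Z_\mu=-1$ otherwise. If $n_i$ beliefs remain, keep the $\lfloor n_i/2\rfloor$ with the largest values, and let $z_i$ be the largest removed value. When the list is empty, output $\widehat U=\max_iz_i+\varepsilon/2$.

An accurate belief has $Z_\mu\le V_\varepsilon+\varepsilon/4$. More than half the beliefs in round $i$ have $Z_\mu\ge z_i$. So $z_i>V_\varepsilon+\varepsilon/4$ requires more than half to be inaccurate, which has probability at most $2\delta2^{-i}$ by Markov's inequality.

Whenever $\mu^\dagger$ is accurate, the choice of $j_*$ and (3) give $Z_{\mu^\dagger}\ge V_0-\varepsilon/2$. It is removed in some round $i$, and then $z_i\ge Z_{\mu^\dagger}$. Thus $V_0\le\widehat U\le V_\varepsilon+\varepsilon$ with probability at least $1-4\delta\ge7/8$.

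Halving uses $O(|\mathcal L_{j_*}|\,\varepsilon^{-2}\sum_ii2^{-i})$ applicants. The expected total is therefore at most $K\varepsilon^{-(d+2)}$. Stop a run with an arbitrary output if it reaches eight times this bound. The run still succeeds with probability at least $3/4$. The median of $O(\log(1/\alpha))$ independent runs is an $(\varepsilon,\alpha)$-certificate. ∎

### C.3 Lower bound

**A cube of equilibria.** Suppose $d\ge1$. Let the columns of $W$ be a basis of a $d$-dimensional subspace that satisfies (4) at $\mu^0$. Put

$$\pi(a)=\mu^0+Wa,\qquad\Phi(a)=W^\top\Lambda\pi(a).$$

On a small cube $Q$ around $0$, (4) persists at every $\pi(a)$. Integrating along segments gives

$$\lambda\langle\Phi(a)-\Phi(a'),a-a'\rangle\ge J(\pi(a),\pi(a'))\ge\|W(a-a')\|_1^2.$$

So $\Phi$ is strongly monotone. A continuous, strongly monotone variational inequality on a compact convex set has a unique solution (Facchinei & Pang, 2003). Let $a(x)\in Q$ be the solution of

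$$\langle\Phi(a)-W^\top x,\ a'-a\rangle\ge0\qquad\text{for all }a'\in Q,$$

and put $m(x)=\pi(a(x))$. Adding the inequalities for $x$ and $x'$ gives

$$\langle x-x',m(x)-m(x')\rangle\ge\langle\Phi(a(x))-\Phi(a(x')),\ a(x)-a(x')\rangle.$$

Hence (2) holds, and $a(\cdot)$ is Lipschitz by (5). Moreover $a(\Lambda\pi(a))=a$, so every $\pi(a)$ is an equilibrium.

For rank layers, take $W=(v^1,\dots,v^d)$ from the block construction. Then $\Phi_j(a)=G_j(a_j,0)$, so $a(x)$ maximizes

$$\langle x,\pi(a)\rangle-\sum_j\int_0^{a_j}G_j(s,0)\,ds.$$

This effort cost is separable and strongly convex. For $d=0$, let $Q$ be a point and let $m\equiv\pi$ be any element of $\Delta^\circ$.

**A hidden harmful equilibrium.** Let $\kappa(a)=\langle\Lambda\pi(a),\pi(a)\rangle\in(0,1]$ and $h=(B+2)\varepsilon$. Given the action $a$, let $C$ be Bernoulli, independent of $S$, with mean

$$p_0(a)=\frac{\theta}{\kappa(a)}\qquad\text{or}\qquad p_\sigma(a)=\frac{\theta+[h-\theta\|a-\sigma\|_\infty]_+}{\kappa(a)},\quad\sigma\in Q.$$

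Fix $\theta>0$ small enough that, for all $h\le\theta$, these means are at most $1/2$ and are $\frac12$-Lipschitz as functions of $x$. Take $\varepsilon$ small enough that $h\le\theta$.

We have $V(x)=p(a(x))\langle x,m(x)\rangle$. By (5), the second factor is $(1+\lambda)$-Lipschitz, and it lies in $[0,1]$. So (3) holds, and all these environments are $\lambda$-elastic.

Consider the null environment $p_0$, and let $\mu\in\mathcal E_\varepsilon$ with $T\mu=\pi(a)$. Then $\langle\Lambda\mu,\pi(a)\rangle\le\kappa(a)+B\varepsilon$. Hence

$$V_\varepsilon+\varepsilon\le\theta+B\varepsilon/2+\varepsilon<\theta+h.$$

Under $p_\sigma$, the equilibrium $\pi(\sigma)$ has cost $\theta+h$. For any certificate, the event $\{\widehat U<\theta+h\}$ therefore has probability at least $1-\alpha$ under the null and at most $\alpha$ under each alternative.

Choose $n_c\ge c\,\varepsilon^{-d}$ centers whose sets $\{a:p_\sigma(a)\ne p_0(a)\}$ are disjoint. Suppose the certificate uses $n$ applicants. For some center, the expected number of actions in its set under the null is at most $n/n_c$. Each such applicant contributes at most $Kh^2$ to the relative entropy, because the Bernoulli means lie in $[\theta,1/2]$. Other applicants contribute nothing.

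The chain rule for relative entropy and the Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Chapters 14–15) give

$$2\alpha\ge\tfrac12\exp(-Kh^2n/n_c).$$

For $\alpha\le1/8$, this implies $n\ge c\,\varepsilon^{-(d+2)}\log(1/\alpha)$, after decreasing $c$. All these environments share the same $m$, and the calculation allowed $(a,S,C)$ to be fully observed. This completes the proofs of Theorems 4.1 and 4.2. ∎

## D Convex Rules and Quotas

**Proof of Proposition 5.1.** We use a standard Bregman potential for averaged payoff dynamics, as in Gao & Pavel (2017). For convex $\varphi$ we have $P\le0$, so (6) gives $\langle\Lambda\mu-\Lambda\nu,\mu-\nu\rangle\le0$. By (2), the equilibrium $\mu^*$ is unique. Put $x^*=\Lambda\mu^*$.

Start from any $x^1\in[0,1]^L$. In round $t\le n$, announce $x^t$ to $N-1$ applicants. Let $\omega^t$ be the vector of approval odds against their realized scores, so that its conditional mean is $\Lambda m(x^t)$. Set

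$$x^{t+1}=x^t+\eta_t(\omega^t-x^t),\qquad\eta_t=4/(t+3).$$

Let $U$ be the expected maximal payoff. It is convex, with subgradient $m$. Define

$$D_t=U(x^t)-U(x^*)-\langle\mu^*,x^t-x^*\rangle,\qquad E_t=\langle m(x^t)-\mu^*,x^t-x^*\rangle.$$

Convexity gives $0\le D_t\le E_t$. Monotonicity and the smoothness bound (5) give $D_1\le\lambda/2$ and

$$\mathbb ED_{t+1}\le\mathbb E[D_t-\eta_tE_t]+\tfrac\lambda2\eta_t^2\le(1-\tfrac{\eta_t}2)\,\mathbb ED_t-\tfrac{\eta_t}2\,\mathbb EE_t+\tfrac\lambda2\eta_t^2.$$

Multiply by $(t+2)(t+3)$ and sum over $t$. This gives $2\sum_t(t+2)\mathbb EE_t\le11\lambda n$. Let $w_t\propto t+2$ be probability weights. By (2) and Pinsker's inequality,

$$\sum_tw_t\,\mathbb E\|m(x^t)-\mu^*\|^2\le11\lambda^2/n.$$

Pilot $n$ more applicants, each at an independent draw of $x^t$ with $t\sim w$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical law satisfies $\mathbb E\|\widehat\mu-\mu^*\|\le(4\lambda+1)/\sqrt n$. Finally, estimate $V(\Lambda\widehat\mu)$ from $n$ further applicants. By (3), the expected error is at most

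$$\frac{(1+\lambda)B(4\lambda+1)+1}{\sqrt n}\le\frac{5B(1+\lambda)^2}{\sqrt n}.\qquad∎$$

**Proof of Corollary 6.1.** (a) If $\varphi''\ge0$, then $y$ is convex while it is positive, so $y(u)\ge u$. Otherwise $\varphi''$ is bounded above by a negative constant on some interval, and it is bounded below on $[0,1]$. Sturm comparison with constant-coefficient equations gives $d=\Theta(\sqrt\lambda)$. Top-1 has $\varphi(u)=u^{N-1}$, which is convex. For $k\ge2$, the derivative $\varphi'$ is positive inside the interval and vanishes at $1$, so $\varphi$ is not convex.

(b) Here $\varphi(u)=1-(1-u)^2$, so $y(u)=\sin(\sqrt\lambda\,u)/\sqrt\lambda$.

(c) The Beta density $\varphi'$ is unimodal. As in (a), $y$ has no positive zero before the mode. Let $s<t$ be consecutive positive zeros, so that $\varphi''\le0$ on $[s,t]$. Multiply (1) by $y$, integrate, and use $y(u)^2\le(u-s)\int_s^ty'^2$. This gives

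$$1\le\frac\lambda2\int_s^t(u-s)(-\varphi''(u))\,du\le\frac\lambda2\{\varphi(t)-\varphi(s)\}.$$

Summing over consecutive pairs gives $d-1\le\lambda/2$.

(d) The $p_r$ lie in $[0,1]$ and sum to $k$, so they are the marginals of a lottery over $k$-element sets. The sequence is convex, so its Bernstein polynomial $\varphi$ is convex, and (a) applies. Finally,

$$\sum_{r\le k}p_r=\frac{k(3k-1)}{4k-2}>\frac{3k}4.\qquad∎$$
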